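# Sharp Privacy Guarantees for Normalized DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of DP-SGD divide the noisy gradient sum by the expected batch size (EASGM), by its integer part (FEASGM), or by the realized batch size (ASGM). Wang, Cui, Cui and Yuan showed that this division can invalidate the usual accounting and gave corrected guarantees. Those guarantees are shown to be tight only without subsampling, and they become vacuous in the standard many-round limit.

We give matching guarantees and attacks for subsampled, adaptive, multi-round training. For EASGM and FEASGM, the worst-case trade-off function equals an explicit tensor product up to an explicit distortion of the false positive rate. For ASGM, we identify the optimal dimension-free guarantee up to the probability of an empty batch.

We also compute exact Gaussian limits. With $N$ records, dimension $n$, sampling ratio $q$ and $m$ rounds, EASGM has Gaussian privacy parameter $\mu^2=m\,(q^2\,\Xi(\sigma)+2n/N^2)$. The constant $\Xi(\sigma)$ is explicit and strictly larger than the usual $e^{1/\sigma^2}-1$.

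## 1 Introduction

**DP-SGD and its accounting.** A round of DP-SGD [1] samples each of $N$ records with probability $q$, sums the clipped gradients in $\mathbb R^n$, and adds Gaussian noise with multiplier $\sigma$. This is the subsampled Gaussian mechanism (SGM). Implementations then divide by a batch size. Under add/remove adjacency the divisor depends on the private dataset, so the division is not post-processing.

**The existing corrected analysis.** Wang et al. [13] derive guarantees for the normalized mechanisms in their Theorems 3.6 and 3.7. Their analysis tells the adversary which records were sampled, including the differing record. This gives up much of the amplification by subsampling.

For $q<1$, their negative theorems show that these *bounds* deteriorate with the dimension. They do not determine whether the mechanisms do, and the authors accordingly speak of potential violations.

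**Our contributions.** We bound the true worst-case trade-off function from both sides. Write $L=Nq$ and let $m$ be the number of rounds.

**A two-sided finite-sample guarantee.** For EASGM and FEASGM, the worst case is the SGM curve tensored with a curve for testing the noise variance, up to an explicit error (Theorem 3.5). The result holds for all $0<q<1$, $n$, $\sigma$ and $m$.

**An optimal dimension-free guarantee for ASGM.** The collapse of the bound in [13] overstates the leakage. The true curve stays above an explicit dimension-free curve, and an attack approaches that curve (Theorem 3.8).

**Exact limits.** For large batches and many rounds, each worst-case curve converges to the Gaussian curve $G_\mu$ with $\mu^2=\lim mv$, where $v$ is as follows.

| Mechanism | Per-round rate $v$ | Reference |
|---|---|---|
| SGM | $q^2(e^{1/\sigma^2}-1)$ | [3] |
| EASGM | $q^2\,\Xi(\sigma)+2n/N^2$ | Theorem 3.6 |
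| ASGM | $q^2(e^{4/\sigma^2}-1)$ | Theorem 3.9 |
| FEASGM, with $\sigma$ growing | $q^2/\sigma^2+1/L+2n/L^2$ | Theorem A.1 |

The main difficulty is that normalization also rescales the gradients of all the *other* records, which may be arbitrary. We show that, for large batches, their sampling randomness hides this rescaling except for a periodic residue.

## 2 Preliminary

### 2.1 Differential Privacy

The trade-off function $T(P,Q)(\alpha)$ is the smallest Type II error of a test of $P$ against $Q$ with Type I error at most $\alpha$ [6]. We write $\mathrm{ID}(\alpha)=1-\alpha$ and $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. The tensor product $\otimes$ corresponds to product distributions, and $f^{-1}=T(Q,P)$ when $f=T(P,Q)$. Randomized tests are treated as events by appending an independent uniform variable.

We use two results of [6].

- **Post-processing.** Applying the same randomized map to $P$ and $Q$ cannot decrease $T(P,Q)$.
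- **Composition.** Suppose a first output has trade-off at least $f_1$ and, for each of its values, a second output has trade-off at least $f_2$. Then the pair has trade-off at least $f_1\otimes f_2$.

Directly from the definition,
$$T\big(P,(1-q)P+qQ\big)=(1-q)\,\mathrm{ID}+q\,T(P,Q).\tag{1}$$

Throughout, $\varphi$ is the standard Gaussian density in the relevant dimension, $\Phi$ is the normal distribution function, and $Z_0\sim\mathcal N(0,1)$. We put $\ell_g(z)=e^{g\cdot z-|g|^2/2}$. The notation $\|\cdot\|_p$ denotes $L^p$ norms of random variables.

### 2.2 Normalized Mechanisms

Let $|D|=N$ and $D'=D\cup\{d\}$. Measure gradients in units of the noise standard deviation and put $a=1/\sigma$. In each round, the records of $D$ have gradients $g_1,\dots,g_N$ and the record $d$ has gradient $g$. These have norm at most $a$ and may be any measurable functions of the earlier outputs.

Each round draws independent $b_1,\dots,b_N,b\sim\mathrm{Bern}(q)$ and $Z\sim\mathcal N(0,I_n)$. Put $S=\sum_i b_ig_i$ and $J=\sum_ib_i$.

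**EASGM and FEASGM.** After multiplication by a known constant, the output of a round is
$$X=\lambda(S+Z)\ \text{ under }D,\qquad X=S+bg+Z\ \text{ under }D',\qquad\lambda=1+1/K.\tag{2}$$
For EASGM, $K=N$. For FEASGM, $K=\lfloor Nq\rfloor\ge1$, and we assume $\lfloor(N+1)q\rfloor=K+1$. Otherwise the two divisors agree and the SGM analysis applies. We write $s=\ln\lambda\le1/K$.

**ASGM.** The output is $(S+Z)/\max\{J,1\}$ under $D$ and $(S+bg+Z)/\max\{J+b,1\}$ under $D'$.

## 3 Privacy Analysis of EASGM and ASGM

**Analytical setting.** Let $\mathsf P$ and $\mathsf Q$ be the laws of the $m$ outputs under $D$ and $D'$. The worst-case curves are
$$F=\inf T(\mathsf P,\mathsf Q),\qquad F^{\leftarrow}=\inf T(\mathsf Q,\mathsf P).$$
The infima are pointwise and range over all pairs with $|D|=N$ and all adaptive gradients.

A *large-batch limit with rate $v$* is a sequence of parameters along which
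$$q\to0,\qquad L\to\infty,\qquad m\to\infty,\qquad mv\to\mu^2\in(0,\infty).$$
If $F\to G_\mu$ on $(0,1)$, then monotonicity makes the convergence uniform, and $F^{\leftarrow}\to G_\mu$ as well.

**Theoretical tools.** The first lemma exchanges a function of the noise for its periodic part plus a term that is centered in the sampling bit. For $h\ne0$ and a function $u$ of at most exponential growth, define
$$\Pi_hu(z)=\frac{\sum_{j\in\mathbb Z}u(z+jh)\varphi(z+jh)}{\sum_{j\in\mathbb Z}\varphi(z+jh)},\qquad
\tau_{h,u}(z)=\sum_{j\ge0}\big(u(z+jh)-\Pi_hu(z)\big)\frac{\varphi(z+jh)}{\varphi(z)}.$$
Thus $\Pi_hu(Z)$ is the conditional expectation of $u(Z)$ given $Z$ modulo $\mathbb Zh$. If $u$ depends only on the projection onto a subspace containing $h$, so do $\Pi_hu$ and $\tau_{h,u}$.

**Lemma 3.1 (Exchange identity).** *Let $b\sim\mathrm{Bern}(p)$ be independent of $Z$, with $0<p<1$. Then*
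$$\mathbb E[\,b\,u(Z)\mid Z+bh\,]=\mathbb E\Big[\,b\,\Pi_hu(Z)+\frac{b-p}{1-p}\,\tau_{h,u}(Z)\ \Big|\ Z+bh\Big].$$
*If $|u(z)|\le3e^{a|z|}$ and $\epsilon\le|h|\le a$, then $|\tau_{h,u}(z)|\le c_{a,\epsilon}e^{a|z|}$ for a constant $c_{a,\epsilon}$.* The proof is in Appendix B.1.

For $u(z)=h\cdot z$, write $R_h=\Pi_hu$ and $\tau_h=\tau_{h,u}$. Set $R_0=\tau_0=0$, and define
$$\kappa=\frac{4\pi e^{-2\pi^2\sigma^2}}{(1-e^{-4\pi^2\sigma^2})^2},\qquad c=1+\kappa\big(1+\sigma\sqrt{\pi/2}\big).$$
At $\sigma=1$ we have $\kappa<4\cdot10^{-8}$.

**Lemma 3.2.** *If $|h|\le a$, then $\mathbb ER_h(Z)=0$, $|R_h|\le\kappa$, and $0\le\tau_h(z)\le c+(h\cdot z)_+$.* The proof is in Appendix B.2.

A *path* is a family $(\mathsf P_t)_{t\in[0,1]}$ of adaptive $m$-round mechanisms. Each round draws finitely many bits and then a nondegenerate Gaussian output, with parameters smooth in $t$.

The *score* $U_r$ of round $r$ is the $t$-derivative of the log joint density of its bits and output, given the earlier outputs. We require $\mathbb E_t|U_r|$ to be bounded. For functions of the earlier outputs and the randomness of round $r$, write $U\equiv U'$ if they have the same conditional expectation given $X_1,\dots,X_r$.

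**Lemma 3.3.** *For every event $A$ of the outputs, $\alpha_t=\mathsf P_t(A)$ is absolutely continuous, and $\alpha_t'=\mathbb E_t[1_A\sum_rU_r]$ almost everywhere. Each $U_r$ may be replaced by any $U_r'\equiv U_r$.* The proof is in Appendix B.3.

**Lemma 3.4.** *Consider a large-batch limit with rate $v$.*

*(i) Suppose each pair $(\mathsf P,\mathsf Q)$ is joined by a path for which $V_r=\mathbb E_t[U_r\mid X_{\le r}]$ satisfies*
$$\mathbb E_t[V_r^2\mid X_{<r}]\le(1+o(1))v,\qquad\mathbb E_t[|V_r|^3\mid X_{<r}]=O(v^{3/2}),$$
*uniformly in the pair, $t$, $r$ and the past. Then $\liminf F\ge G_\mu$ on $(0,1)$.*

*(ii) Suppose that for each $\epsilon>0$ there are constant gradients and a one-round statistic $W$ with the following properties. Its mean under $D$ is $0$. Its mean under $D'$ and both of its variances eventually lie in $[(1-\epsilon)v,(1+\epsilon)v]$. Under both datasets, $\mathbb E|W|^3=O(v^{3/2})$. Then $\limsup F\le G_\mu$ on $(0,1)$.*

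The proof is in Appendix B.4.

### 3.1 Analysis Roadmap

**Step 1: Interpolate.** We join the distributions to be compared by a path. Its score contains the term $S\cdot Z$, which comes from rescaling the shared gradients and can be of order $L$.

**Step 2: Exchange.** We apply Lemma 3.1 once per record. This replaces $S\cdot Z$ by a periodic part of size at most $\kappa J$ and a centered sum of order $\sqrt L$. No structure is required of the gradients.

**Step 3: Match.** We integrate the score along the path and exhibit datasets that attain the resulting bound.

### 3.2 Privacy Guarantee of EASGM

Define
$$f_{\rm SGM}=(1-q)\,\mathrm{ID}+qG_a,\qquad f_{\rm var}=T\big(\mathcal N(0,\lambda^2),\mathcal N(0,1)\big),\qquad f=\big(f_{\rm SGM}\otimes f_{\rm var}^{\otimes(n-1)}\big)^{\otimes m}.$$
The first function is the usual SGM guarantee. The function $f_{\rm var}^{\otimes(n-1)}$ is the curve that [13] uses to bound its own guarantee from above.

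Let $p=\max\{q,1/2\}$ and $\omega=1/(2-2p)$, so that $\omega=1$ for $q\le1/2$. For any integer $k\ge1$, put
$$\eta=\frac{\sqrt m}{K}\Big(\omega(c+a)\sqrt k+\kappa k+\sqrt2\Big),\qquad\gamma=\frac{\omega a\sqrt{2k}+1}{K},\qquad\zeta=m\Pr[\mathrm{Bin}(N,q/p)>k],$$
$$\Gamma(\alpha)=\min\Big\{1,\ \exp\Big(-\tfrac12\big(e^{-\gamma}\sqrt{2\ln(1/\alpha)}-\eta\big)_+^2\Big)+\zeta\Big\}.$$

**Theorem 3.5 (Two-sided guarantee).** *For EASGM and FEASGM with $0<q<1$, and for all $\alpha\in[0,1]$,*
$$F(\alpha)\ge f(\Gamma(\alpha)),\qquad F(\Gamma(\alpha))\le f(\alpha).$$
*In the opposite order of the datasets,*
$$1-F^{\leftarrow}(\alpha)\le\Gamma\big(1-f^{-1}(\alpha)\big),\qquad1-f^{-1}(\alpha)\le\Gamma\big(1-F^{\leftarrow}(\alpha)\big).$$
The proof is in Appendix B.5.

The map $\Gamma$ is close to the identity when $\eta$, $\gamma$ and $\zeta$ are small. For EASGM with $q\le1/2$, $\sigma\ge1/2$ and $L\ge1$, the choice $k=\lceil4L\rceil$ gives
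$$\eta=O\big(q\sqrt m\,(L^{-1/2}+e^{-2\pi^2\sigma^2})\big),\qquad\gamma=O(q/\sqrt L),\qquad\zeta\le me^{-2L/3}.$$
For example, $N=60000$, $q=0.01$, $\sigma=1$, $m=2500$ and $k=1500$ give $\eta<0.066$, $\gamma<10^{-3}$ and $\zeta<3\cdot10^{-12}$, in every dimension.

The exponentially small term in $\eta$ reflects real leakage. With $Z\sim\mathcal N(0,I_2)$, define
$$u_{g,h}(z)=\ell_g(z)-1-h\cdot z,\qquad\Xi(\sigma)=\sup_{|g|\le a,\ 0<|h|\le a}\|\Pi_hu_{g,h}(Z)\|_2^2 .$$

**Theorem 3.6 (Exact limit for EASGM).** *Fix $\sigma>0$ and let $n\ge2$ vary arbitrarily. In a large-batch limit with rate $v=q^2\,\Xi(\sigma)+2n/N^2$, we have $F\to G_\mu$.* The proof is in Appendix B.6.

**Proposition 3.7.** *For scalar $h>0$, let $w_h(z)=\sum_j\varphi(z+jh)$. Then*
$$\Xi(\sigma)=\sup_{0<h\le a,\ |x|\le a}\left\{\int_0^h\frac{e^{a^2-x^2}w_h(z-x)^2+2h\,w_h(z-x)w_h'(z)+h^2w_h'(z)^2}{w_h(z)}\,dz-1\right\}.$$
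*For every $\sigma$,*
$$e^{a^2}-1<\Xi(\sigma)\le\big(\sqrt{e^{a^2}-1}+\kappa\big)^2.$$
*As $\sigma\to\infty$, $\Xi(\sigma)=e^{1/\sigma^2}-1+(8\pi^2+o(1))e^{-4\pi^2\sigma^2}$.* The proof is in Appendix B.7.

### 3.3 Privacy Guarantee of ASGM

Define
$$f_{\rm cnt}=T\big(\mathrm{Bin}(N,q),\,1+\mathrm{Bin}(N,q)\big),\qquad f_*=(1-q)\,\mathrm{ID}+q\,(f_{\rm cnt}\otimes G_{2a}).$$

**Theorem 3.8 (Optimal dimension-free guarantee).** *ASGM satisfies $F\ge f_*^{\otimes m}$ in every dimension. Conversely, if $n\ge2$ and $\alpha+\Delta\le1$, then*
$$F(\alpha+\Delta)\le f_*^{\otimes m}(\alpha)+\Delta,\qquad\text{where }\ \Delta=m\Big((1-q)^N+\frac{8(L+2)^2}{n-1}\Big).$$
The proof is in Appendix B.8.

The first assertion applies known reasoning about public batch sizes (see Section 4). The converse shows that this reasoning is tight in high dimension. In the many-round limit it is tight in every dimension.

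**Theorem 3.9 (Exact limit for ASGM).** *Fix $\sigma>0$ and let $n\ge1$ vary arbitrarily. In a large-batch limit with rate $v=q^2(e^{4/\sigma^2}-1)$, we have $F\to G_\mu$.* The proof is in Appendix B.9.

### 3.4 Comparison with SGM and the Earlier Guarantees

**Proposition 3.10.** *(i) For EASGM and FEASGM with $n>N+1$, every pair satisfies $T(\mathsf P,\mathsf Q)\le f_{\rm var}^{\otimes m(n-N-1)}$, for every $q$.*

*(ii) Let $\underline f$ be the guarantee of Theorem 3.6 or Theorem 3.7 of [13]. If $\sigma$ is fixed and $mq\to\infty$, then $\underline f^{\otimes m}\to0$ on $(0,1]$.*

The proof is in Appendix B.10.

By part (i), the true EASGM curve tends to zero on $(0,1]$ as $n\to\infty$ with $N$ fixed. The potential violation found in [13] is therefore an actual one for every $q$ and every pair.

Part (ii) applies whenever $q\to0$ and $mq^2$ tends to a positive constant. The composed earlier guarantees then certify nothing. Theorems 3.6 (with $n=O(L^2)$) and 3.9 give the exact nontrivial curves in this regime.

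For ASGM, the bound of [13] falls to at most $(1-q+q(1-q)^N)\mathrm{ID}$ as $n\to\infty$. The true one-round curve stays above $f_*$, which approaches $(1-q)\mathrm{ID}+qG_{2a}$ when $Nq(1-q)$ is large.

### 3.5 Takeaways

For EASGM, the limiting $\mu^2$ exceeds the SGM value by the factor
$$\frac{\Xi(\sigma)+2n/L^2}{e^{1/\sigma^2}-1}.$$
At fixed $\sigma$, the dimension matters once it is comparable to the *square of the batch size*. Increasing $\sigma$ does not reduce the term $2n/N^2$. Even for $n=2$ the SGM limit is violated, although only by an exponentially small amount when $\sigma$ is large.

For ASGM with large batches, normalization has the same effect as halving $\sigma$, whatever the dimension.

## 4 Related Work

**Normalized DP-SGD.** Lebeda et al. [10] noted the difficulty with dividing by the expected batch size. Cebere et al. [4] found the corresponding leak in Opacus. The closest work is [13], from which we take the three mechanisms and the observation that the noise variance leaks in high dimension. The SGM limit is due to Bu et al. [3].

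**Observable batch sizes.** It is known that a fixed or known batch size doubles the sensitivity [10, 14]. Ganesh [8] uses this for truncated batches. Feldman, McMillan and Talwar [7] analyze public counts masked by dummy records, by subsampling the product of a count pair and a Gaussian pair. Our $f_*$ has the same form. Our contribution for ASGM is the matching attacks and the exact limit.

**Techniques.** Lemma 3.1 is an identity in the style of the Stein–Chen method [5]. The near-uniformity of a Gaussian modulo a lattice is the smoothing phenomenon of [11]. Fisher information is used as a privacy measure in [9], and auxiliary interpolating processes are used for $f$-DP in [2]. Lemma 3.4 rests on Lindeberg's replacement argument.

## 5 Conclusion and Limitations

We have given two-sided guarantees and exact Gaussian limits for three normalized forms of DP-SGD under subsampling and adaptive composition.

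**Finite parameters.** We do not find the exact EASGM curve at fixed $N$. Theorem 3.5 can be uninformative for very small batches or small $\sigma$, where the guarantee of [13] may be better. The exact FEASGM limit requires $\sigma$ to grow.

**Threat model.** Our attacks use worst-case gradients and observe every round. They need not succeed against a particular loss function or when only the final model is released.

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[2] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.

[3] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. arXiv:1911.11607.

[4] T. Cebere, D. Erb, D. Desfontaines, A. Bellet, J. Fitzsimons. Privacy in theory, bugs in practice: grey-box auditing of differential privacy libraries. arXiv:2602.17454.

[5] L. H. Y. Chen. Poisson approximation for dependent trials. Annals of Probability, 1975.

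[6] J. Dong, A. Roth, W. Su. Gaussian differential privacy. arXiv:1905.02383.

[7] V. Feldman, A. McMillan, K. Talwar. Counting on dummies: privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

[8] A. Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv:2508.15089.

[9] A. Hannun, C. Guo, L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. UAI 2021.

[10] C. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[11] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM Journal on Computing, 2007.

[12] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] W. Wang, S. Cui, H. Cui, X. Yuan. Rethinking the security of DP-SGD: a corrected analysis of differentially private machine learning. arXiv:2605.15648.

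[14] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.

## A Privacy Analysis of FEASGM

Theorem 3.5 already covers FEASGM. Since now $K\approx L$, the shared gradients contribute a term of order $1/L$ that persists in low dimension.

**Theorem A.1 (Exact limit for FEASGM).** *Let $n\ge2$, $\sigma^2=o(L)$ and $Le^{-4\pi^2\sigma^2}\to0$. In a large-batch limit with rate $v=q^2/\sigma^2+1/L+2n/L^2$, we have $F\to G_\mu$.* The proof is in Appendix B.11.

Some condition on $\sigma$ is necessary. Fix $\sigma$, take $n=m=1$, and let $q\to0$ and $L\to\infty$. Give $\lfloor N/2\rfloor$ shared records the gradient $a$ and every other record the gradient $0$.

Modulo $a$, the variable $X/\lambda$ equals $Z$ under $D$. Under $D'$ it equals $Z/\lambda-S/(K+1)$, which tends in law to $Z-a/2$. The mean of $\cos(2\pi X/(\lambda a))$ is therefore $e^{-2\pi^2\sigma^2}$ under $D$ and tends to $-e^{-2\pi^2\sigma^2}$ under $D'$. So the total variation distance is at least $e^{-2\pi^2\sigma^2}-o(1)$, whereas for SGM it is at most $q$.

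## B Proof

### B.1 Proof of Lemma 3.1

Write $\tau=\tau_{h,u}$. The summand defining $\tau$ sums to zero over $j\in\mathbb Z$. Hence $\tau$ is also minus the sum over $j\le-1$.

For the growth bound, evaluate $\Pi_hu$ at the point $z_0$ of $z+\mathbb Zh$ nearest the origin. There $\varphi(z_0+jh)/\varphi(z_0)\le e^{-|j|(|j|-1)\epsilon^2/2}$, which gives $|\Pi_hu(z)|=O_{a,\epsilon}(e^{a|z|})$.

Now use the sum over $j\ge0$ if $h\cdot z\ge0$, and the sum over $j\le-1$ otherwise. In both cases the density ratios are at most $e^{-j^2\epsilon^2/2}$, while $|u(z+jh)|\le3e^{a|z|+|j|a^2}$. The bound on $\tau$ follows. The same argument gives integrability for any $u$ of exponential growth.

By definition,
$$u(z)-\Pi_hu(z)=\tau(z)-\tau(z+h)\frac{\varphi(z+h)}{\varphi(z)}.$$
For bounded $\psi$, a change of variables gives
$$\mathbb E\Big[b\,\tau(Z+h)\frac{\varphi(Z+h)}{\varphi(Z)}\psi(Z+bh)\Big]=p\,\mathbb E[\tau(Z)\psi(Z)]=\frac p{1-p}\,\mathbb E[(1-b)\tau(Z)\psi(Z+bh)].$$
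Since $b-\frac p{1-p}(1-b)=\frac{b-p}{1-p}$, the identity follows. ∎

### B.2 Proof of Lemma 3.2

Only the coordinate along $h$ matters, so take $z\in\mathbb R$ and $0<h\le a$. The mean of $R_h(Z)$ is $\mathbb E[hZ]=0$, and $R_h=-hw_h'/w_h$.

Put $\rho=e^{-2\pi^2/h^2}$ and $\vartheta=2\pi z/h$. Poisson summation and Jacobi's triple product give
$$hw_h(z)=\sum_{j\in\mathbb Z}\rho^{j^2}e^{ij\vartheta}=\prod_{j\ge1}(1-\rho^{2j})(1+2\rho^{2j-1}\cos\vartheta+\rho^{4j-2}).\tag{3}$$
For $0<x<1$ we have $|\sin\vartheta|/(1+2x\cos\vartheta+x^2)\le1/(1-x^2)$. Logarithmic differentiation therefore yields
$$|R_h|\le4\pi\sum_{j\ge1}\frac{\rho^{2j-1}}{1-\rho^{4j-2}}\le\frac{4\pi\rho}{(1-\rho^2)^2}=:\kappa_h.$$
With $x=2\pi^2/h^2$, the ratio $\kappa_h/h$ is a constant multiple of $\sqrt x/((1-e^{-2x})\sinh x)$, which decreases in $x$. Thus $\kappa_h\le\kappa$ and $\kappa_h/h\le\kappa\sigma$.

The terms $(h(z+jh)-R_h(z))\varphi(z+jh)$ change sign once, from negative to positive, and sum to zero. Their tail sums are therefore nonnegative, so $\tau_h\ge0$.

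For $x\ge0$, the inequality $hx\le2\sinh(hx/2)$ reads
$$hx\,\varphi(x)\le e^{h^2/8}\big(\varphi(x-h/2)-\varphi(x+h/2)\big).$$
Telescoping gives, for $z\ge0$,
$$\sum_{j\ge1}h(z+jh)\varphi(z+jh)\le e^{h^2/8}\varphi(z+h/2)\le\varphi(z).$$
Also $\sum_{j\ge1}\varphi(z+jh)/\varphi(z)\le\sum_{j\ge1}e^{-j^2h^2/2}\le\sqrt{\pi/2}/h$. Hence, for $z\ge0$,
$$\tau_h(z)\le hz+1+\kappa_h\big(1+\sqrt{\pi/2}/h\big)\le hz+c.$$
For $z<0$, apply the same two estimates at $|z|$ to the sum over $j\le-1$. This gives $\tau_h(z)\le c$. ∎

### B.3 Proof of Lemma 3.3

The joint density of all bits and outputs is the product of the per-round conditional densities. Its $t$-derivative is that density times $\sum_rU_r$. This is integrable over $t$, the bits and the outputs, so Fubini's theorem gives the formula.

Later rounds depend on round $r$ only through its output. Hence $\mathbb E_t[1_AU_r]=\mathbb E_t[1_A\,\mathbb E_t[U_r\mid X_{\le r}]]$, and the same holds for $U_r'$. ∎

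### B.4 Proof of Lemma 3.4

**(i)** The $V_r$ are martingale differences. Let $\bar v=(1+o(1))v$ bound their conditional variances, and put $V=\sum_rV_r$. For $\epsilon>0$, define
$$\chi_r(x)=\mathbb E\Big(x+\sqrt{\epsilon^2+(m-r)\bar v}\,Z_0\Big)_+.$$
These functions are convex, and their third derivatives are $O_\epsilon(1)$. Taylor's formula gives
$$\mathbb E_t[\chi_r(x+V_r)\mid X_{<r}]\le\chi_r(x)+\tfrac{\bar v}2\chi_r''(x)+O_\epsilon(v^{3/2})\le\chi_{r-1}(x)+O_\epsilon(v^{3/2}).$$
Iterate this, use $mv^{3/2}\to0$, and let $\epsilon\to0$. We obtain $\mathbb E_t(V-x)_+\le\mathbb E(\mu Z_0-x)_++o(1)$, uniformly in $x$, $t$ and the pair.

By Lemma 3.3, $\alpha_t'\le x\alpha_t+\mathbb E_t(V-x)_+$ for every $x$. Taking $x=\mu\Phi^{-1}(1-\alpha_t)$ gives
$$\alpha_t'\le\mu\,\varphi(\Phi^{-1}(\alpha_t))+o(1).$$
So $\Phi^{-1}(\alpha_t)$ has derivative at most $\mu+o(1)$ while it lies in any fixed compact interval. If $\alpha_0\le\alpha\in(0,1)$, it follows that $\alpha_1\le\Phi(\Phi^{-1}(\alpha)+\mu)+o(1)$, which is the claim.

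**(ii)** The rounds are independent, so Lyapunov's central limit theorem applies to $\sum_rW_r$ under both datasets. The limiting means are $0$ and $\mu^2(1+O(\epsilon))$, and both variances are $\mu^2(1+O(\epsilon))$. Threshold this sum and let $\epsilon\to0$. ∎

### B.5 Proof of Theorem 3.5

**Step 1: A hybrid mechanism.** In each round choose a unit vector $\hat g$ with $g=|g|\hat g$. Consider the path with outputs
$$X=\lambda^tS+\Lambda_tZ,\qquad\Lambda_t=\lambda(I-\hat g\hat g^\top)+\lambda^t\hat g\hat g^\top .$$
At $t=1$ its law is $\mathsf P$. Call its law at $t=0$ the hybrid $\mathsf H$.

Given the past, a round of $(\mathsf H,\mathsf Q)$ is obtained from $(\Lambda_0Z,\ Z+bg)$ by adding the independent vector $S$. By (1), the latter pair has trade-off
$$\big((1-q)\mathrm{ID}+qG_{|g|}\big)\otimes f_{\rm var}^{\otimes(n-1)}.$$
Post-processing and composition give
$$T(\mathsf H,\mathsf Q)\ge f,\tag{4}$$
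with equality when all $g_i=0$ and $g$ is a fixed vector of norm $a$.

It remains to prove that, for every event $A$,
$$\mathsf H(A)\le\Gamma(\mathsf P(A)),\qquad\mathsf P(A)\le\Gamma(\mathsf H(A)).\tag{5}$$
Indeed, (4) and (5) give the first inequality in each line of the theorem. The second follows by applying (5) to an optimal test between $\mathsf H$ and $\mathsf Q$ in the equality case of (4).

**Step 2: The score.** Sample each batch from $D$ in two stages. First form a set $B_r'$ at rate $q/p$, and then keep each of its members with probability $p$. The sets $B'_1,\dots,B'_m$ have a law that does not depend on $t$. Except with probability $\zeta$, they all have size at most $k$. Condition on such a sequence of sets.

Put $h_i=\lambda^t\Lambda_t^{-1}g_i$, so that $|h_i|\le a$ and $X=\Lambda_t(\sum_ib_ih_i+Z)$. Differentiating the Gaussian log density gives
$$U_r=s\Big((\hat g\cdot Z)^2-1+\sum_{i\in B_r'}b_i\,h_i\cdot Z\Big).$$
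Apply Lemma 3.1 to each summand, conditionally on the other bits. Lemma 3.3 then gives $\alpha_t'=s\,\alpha_t\,\mathbb E_t[M_1+M_2+M_3\mid A]$, where
$$M_1=\sum_{r,\,i\in B'_r}\frac{b_{ri}-p}{1-p}\tau_{h_{ri}}(Z_r),\qquad M_2=\sum_{r,\,i\in B'_r}b_{ri}R_{h_{ri}}(Z_r),\qquad M_3=\sum_r\big((\hat g_r\cdot Z_r)^2-1\big).$$

**Step 3: Conditional means.** All densities on the path are positive, so we may assume $0<\alpha_t<1$. Put $y=\sqrt{2\ln(1/\alpha_t)}$. By Jensen's inequality,
$$\mathbb Ee^Y\le1\quad\Longrightarrow\quad\mathbb E[Y\mid A]\le y^2/2.\tag{6}$$

For $M_1$, let $\Theta=\sum_{r,i}\tau_{h_{ri}}(Z_r)^2$. In each round, reveal the noise before the bits. The coefficient $(b_{ri}-p)/(1-p)$ is centered and has range of length $2\omega$. Hoeffding's lemma gives $\mathbb E\exp(\theta M_1-\theta^2\omega^2\Theta/2)\le1$ for all real $\theta$. Optimizing (6) over $\theta$ gives
$$|\mathbb E[M_1\mid A]|\le\omega y\sqrt{\mathbb E[\Theta\mid A]}.$$

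Let $\Theta'=\sum_{r,i}(h_{ri}\cdot Z_r)_+^2$. By convexity, each round contributes at most the factor
$$\mathbb Ee^{(Z_0)_+^2/4}=(1+\sqrt2)/2<e^{1/4}$$
to $\mathbb Ee^{\Theta'/(4a^2k)}$. Thus (6) gives $\mathbb E[\Theta'\mid A]\le a^2k(m+2y^2)$. Lemma 3.2 and Minkowski's inequality now yield
$$|\mathbb E[M_1\mid A]|\le\omega y\sqrt k\,\big((c+a)\sqrt m+\sqrt2\,ay\big).$$

The per-round increments of $M_2$ are conditionally centered and bounded by $\kappa k$. Hoeffding's lemma and (6) give $|\mathbb E[M_2\mid A]|\le\kappa k\sqrt m\,y$.

Finally, $M_3$ is a centered $\chi^2_m$ variable, so $\ln\mathbb Ee^{\theta M_3}\le m\theta^2/(1-2|\theta|)$ for $|\theta|<1/2$. Taking $|\theta|=y/(\sqrt{2m}+2y)$ in (6) gives $|\mathbb E[M_3\mid A]|\le\sqrt{2m}\,y+y^2$.

**Step 4: Integration.** Since $y'=-\alpha_t'/(\alpha_ty)$ and $s\le1/K$, the three bounds give $|y'|\le\eta+\gamma y$. The value of $y$ at either endpoint is therefore at least $e^{-\gamma}$ times its value at the other, minus $\eta$. Conditionally on the sets $B_r'$, this proves (5) with
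$$\Gamma_0(\alpha)=\exp\big(-\tfrac12(e^{-\gamma}y-\eta)_+^2\big),\qquad y=\sqrt{2\ln(1/\alpha)},$$
in place of $\Gamma$. The derivative
$$\Gamma_0'(\alpha)=e^{-\gamma}(e^{-\gamma}-\eta/y)_+\exp\big(\tfrac12[y^2-(e^{-\gamma}y-\eta)_+^2]\big)$$
is nondecreasing in $y$, so $\Gamma_0$ is concave. Averaging over the sets with Jensen's inequality and adding $\zeta$ proves (5). ∎

### B.6 Proof of Theorem 3.6

**The guarantee.** Join $\mathsf P$ to $\mathsf Q$ by the path $X=\lambda^{1-t}(S+bg+Z)$, now with $b\sim\mathrm{Bern}(tq)$. Fix a round and its past.

The bit $b$ contributes $(b-tq)/(t(1-tq))$ to the score. Its conditional expectation given $Y=Z+bg$ is $q\xi$, where
$$\xi=\frac{\ell_g(Y)-1}{1+tq(\ell_g(Y)-1)}.$$
Therefore
$$U\equiv q\xi+s(n-|Z|^2)-s\,S\cdot Z-s\,b\,g\cdot Z.\tag{7}$$
The right side has $L^3$ norm $O(q+s\sqrt n+s\|J\|_3)=O(\sqrt v)$. This gives the third-moment condition of Lemma 3.4(i).

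For the second moment we use three estimates:

- $\|\xi-(\ell_g(Z)-1)\|_2=O(\sqrt q)$, by treating $b=0$ and $b=1$ separately;
- $s\le q/L=o(q)$;
- $\|q-sJ\|_2=o(q)$, where $J$ is independent of $Z$.

Up to an error of $L^2$ norm $o(q)$, the right side of (7) thus equals
$$s(n-|Z|^2)+s\sum_ib_i\,u_{g,g_i}(Z).$$

Fix $\epsilon>0$. If $|g_i|\ge\epsilon$, let $\bar u_i=\Pi_{g_i}u_{g,g_i}$ and $\tilde\tau_i=\tau_{g_i,u_{g,g_i}}$. Otherwise let $\bar u_i=u_{g,g_i}$ and $\tilde\tau_i=0$. Since $\Xi\ge e^{a^2}-1$ (Proposition 3.7), in both cases $\|\bar u_i\|_2\le\sqrt\Xi+\epsilon$.

These functions depend on two coordinates only, so Lemma 3.1 gives $\|\tilde\tau_i\|_2=O_\epsilon(1)$. It also gives
$$s\sum_ib_iu_{g,g_i}\ \equiv\ sq\sum_i\bar u_i+s\sum_i(b_i-q)\Big(\bar u_i+\frac{\tilde\tau_i}{1-q}\Big).$$
The terms of the last sum are orthogonal, so its contribution has $L^2$ norm $O_\epsilon(s\sqrt L)=o(q)$. The first term has norm at most $q(\sqrt\Xi+\epsilon)$, because $sN\le1$.

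Each $\bar u_i$ depends on two coordinates, so $|\mathbb E[\bar u_i\,(n-|Z|^2)]|\le2\|\bar u_i\|_2$. The cross term with $s(n-|Z|^2)$ is therefore $O(qs)=o(q^2)$. Conditional expectation contracts $L^2$, and hence
$$\mathbb E_t[V_r^2\mid X_{<r}]\le q^2(\sqrt\Xi+\epsilon)^2+2n/N^2+o(v).$$
All estimates are uniform in the gradients and in $t$, and $\epsilon$ is arbitrary. Lemma 3.4(i) applies.

**The attack.** Fix $\epsilon>0$. Choose $g$ and $h$ in the first two coordinates so that $\bar u=\Pi_hu_{g,h}$ has $\|\bar u\|_2^2\ge\Xi-\epsilon$. Give every shared record the gradient $h$.

Choose an $h$-periodic function $\psi$ on $\mathbb R^2$ with $\mathbb E\psi(Z)=0$ and $\|\psi-\bar u\|_2\le\epsilon$, bounded together with its first two derivatives. This is possible because $\mathbb E\bar u=0$ and smooth compactly supported functions are dense in $L^2$ of the cylinder $\mathbb R^2/\mathbb Zh$. With $Y=X/\lambda$, put
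$$W=q\,\psi(Y_1,Y_2)+s\sum_{j\ge3}(1-Y_j^2).$$

Modulo $\mathbb Zh$, the vector $Y$ equals $Z$ under $D$, and it equals $(Z+bg)/\lambda-Jh/(N+1)$ under $D'$. Taylor expansion and Gaussian integration by parts give
$$\mathbb E_{D'}\psi=q\,\mathbb E[\psi(Z)(\ell_g(Z)-1-h\cdot Z)]+O(s+q^2)=q\,\mathbb E[\psi\bar u]+o(q).$$
The last step uses the periodicity of $\psi$. Under both datasets the variance of $\psi$ tends to $\|\psi\|_2^2$.

The second summand of $W$ is independent of the first and is centered under $D$. Its mean under $D'$ and both its variances are $2(n-2)s^2(1+o(1))=2n/N^2+o(v)$.

Thus the mean of $W$ under $D'$ and both its variances are $v(1+O(\epsilon)+o(1))$. Also $\|W\|_3=O(\sqrt v)$. Lemma 3.4(ii) completes the proof. ∎

### B.7 Proof of Proposition 3.7

Let $x$ and $z$ be the components of $g$ and $Z$ along $h$, and let $g_\perp$ and $Z_\perp$ be the orthogonal components. Identify $h$ with its length. Then
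$$\Pi_hu_{g,h}=\ell_{g_\perp}(Z_\perp)\frac{w_h(z-x)}{w_h(z)}-1+h\frac{w_h'(z)}{w_h(z)}.$$
Square and integrate. The result increases with $|g_\perp|$, and taking $|g_\perp|^2=a^2-x^2$ gives the stated formula.

At $x=0$ its value is $e^{a^2}-1+I_h$, where $I_h=\|R_h\|_2^2$. By (3), $w_h$ is not constant, so $I_h>0$. The upper bound follows from $\|\Pi_h(\ell_g-1)\|_2^2\le e^{a^2}-1$ and $|R_h|\le\kappa$.

Now let $a\to0$ and put $\rho=e^{-2\pi^2/h^2}$. Uniformly in $0<h\le a$, (3) gives
$$hw_h=1+O(\rho),\qquad w_h'=O(\rho/h^2),\qquad R_h=4\pi\rho\sin(2\pi z/h)+O(\rho^2).$$
In particular $I_h=8\pi^2\rho^2(1+O(\rho))$. Since $|w_h(z-x)-w_h(z)|=O(|x|\rho/h^2)$, the expression in the supremum equals
$$e^{a^2-x^2}\big(1+O(x^2\rho^2/h^2)\big)-1+O(|x|\rho^2/h)+I_h.$$
For small $a$ this is at most
$$e^{a^2}-1-x^2/4+O(|x|\rho^2/h)+I_h\le e^{a^2}-1+O(\rho^4/h^2)+I_h.$$
Here $\rho/h\to0$ and $\rho\le e^{-2\pi^2\sigma^2}$, which gives the upper estimate. The choice $x=0$, $h=a$ gives the matching lower estimate. ∎

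### B.8 Proof of Theorem 3.8

**The guarantee.** Fix a round and its past. Release the batch size and the unnormalized noisy sum, which together determine the output. Their law under $D'$ is $(1-q)P+qQ^+$, where $P$ is their law under $D$ and $Q^+$ is their law given $b=1$.

Between $P$ and $Q^+$, the batch size has trade-off $f_{\rm cnt}$. Given a size $j\in\{1,\dots,N\}$, both batches consist of a uniform $(j-1)$-subset of $D$ and one further record. That record is a uniform remaining member of $D$ under $P$, and it is $d$ under $Q^+$.

Reveal the subset and the remaining member, which have the same law in both cases. The two Gaussian means then differ by at most $2a$, so the conditional trade-off is at least $G_{2a}$. The sizes $0$ and $N+1$ occur under only one of the two laws and impose no constraint.

Composition gives $T(P,Q^+)\ge f_{\rm cnt}\otimes G_{2a}$. Now apply (1) and compose over the rounds.

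**The attack.** Take $g_i=-ae_1$ and $g=ae_1$. Set $b=0$ under $D$, and write $J'=J+b$. If $J'\ge1$, then
$$X=-ae_1+(2ab\,e_1+Z)/J'.\tag{8}$$
Let $E=\sum_{j\ge2}Z_j^2/(n-1)$. The statistic $\big(\sum_{j\ge2}X_j^2/(n-1)\big)^{-1/2}$ equals $J'/\sqrt E$. It rounds to $J'$ whenever $|E-1|<1/(2J')$.

By Chebyshev's inequality, recovery of $J'$ fails with probability at most
$$(1-q)^N+\frac{8\,\mathbb E(J')^2}{n-1}\le\frac\Delta m .$$
When it succeeds, we recover $(J+b,\ Z_1+2ab)$. By (1), this pair of observations has trade-off exactly $f_*$. Apply an optimal level-$\alpha$ test for its $m$-fold product to the recovered values. Each error probability increases by at most $\Delta$. ∎

### B.9 Proof of Theorem 3.9

**The guarantee.** By Theorem 3.8 it suffices to show that $f_*^{\otimes m}\to G_\mu$. Under $D$, the likelihood ratio of the experiment $(J+b,Z_1+2ab)$ is $1+q(\mathcal L-1)$, where
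$$\mathcal L=\frac{J(1-q)}{q(N+1-J)}\,\ell_{2a}(Z_1),\qquad\mathbb E\mathcal L=1-q^N.$$
The fraction tends to $1$ in probability. It is at most $2J/L$ when $J\le N/2$. Otherwise it is at most $N/q$, and this case has probability at most $(4q)^{N/2}$. So $\mathcal L$ has bounded fourth moments, and its variance tends to $e^{4a^2}-1$.

The $m$-round log likelihood ratio is
$$q\sum_r(\mathcal L_r-1)-\frac{q^2}2\sum_r(\mathcal L_r-1)^2+O_P(mq^3).$$
Since $mq^{N+1}\to0$, it converges in law under $D$ to $\mathcal N(-\mu^2/2,\mu^2)$. By Le Cam's first and third lemmas [12, Chapter 6], it then converges under $D'$ to $\mathcal N(\mu^2/2,\mu^2)$. The Neyman–Pearson lemma gives $f_*^{\otimes m}\to G_\mu$.

**The attack.** Use the pair in (8) and put $Y=L(X_1+a)$. In law, $Y$ tends to $\mathcal N(0,1)$ given $b=0$ and to $\mathcal N(2a,1)$ given $b=1$.

Choose a bounded continuous $\psi$ with $\mathbb E\psi(Z_0)=0$ that is within $\epsilon$ of $\ell_{2a}-1$ in Gaussian $L^2$. Put $W=q(\psi(Y)-\mathbb E_D\psi(Y))$. The law under $D'$ given $b=0$ is exactly the law under $D$, so
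$$\mathbb E_{D'}W=q^2\big(\mathbb E[\psi(Z_0)(\ell_{2a}(Z_0)-1)]+o(1)\big).$$
Both variances are $q^2(\|\psi\|_2^2+o(1))$, and $|W|=O(q)$. Lemma 3.4(ii) applies. ∎

### B.10 Proof of Proposition 3.10

**(i)** In each round, the earlier outputs determine all $N+1$ gradients. Project the output onto $n-N-1$ orthonormal directions orthogonal to them. Across all rounds, the resulting coordinates are independent $\mathcal N(0,\lambda^2)$ variables under $D$ and independent $\mathcal N(0,1)$ variables under $D'$. Post-processing gives the bound.

**(ii)** The function $\underline f$ is the trade-off of an experiment that reveals a $\mathrm{Bern}(q)$ bit, with the same law under both hypotheses. When the bit is $1$, a designated coordinate is $\mathcal N(0,1)$ under the null. Under the alternative, given the revealed batch, it is Gaussian with mean at least $a/2$ and variance at most $1$.

If $mq\to\infty$, the number of such rounds tends to infinity in probability. Comparing the average of these coordinates with $a/4$ makes both errors tend to zero. ∎

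### B.11 Proof of Theorem A.1

The hypotheses imply $a\to0$, $c\to1$, $s\sim1/L$, $\kappa\sqrt L\to0$ and $a^2L\to\infty$. Also $v\ge1/L$, so $s=o(\sqrt v)$.

**The guarantee.** Use the path of Appendix B.6. Formula (7) and Lemma 3.1 give
$$U\equiv q\xi+s(n-|Z|^2)-s\sum_i\frac{b_i-q}{1-q}\tau_{g_i}(Z)-s\sum_ib_iR_{g_i}(Z)-s\,b\,g\cdot Z.$$
The last two terms have $L^3$ norm $O(\kappa+s)=o(\sqrt v)$.

We have $\|\xi\|_3=O(a)$ and $\mathbb E\xi^2\le(e^{a^2}-1)/(1-q)\sim a^2$. The variable $\xi$ depends only on $b$ and one coordinate of $Z$. So the cross term between the first two summands is $O(qas)=o(v)$.

The third summand is centered given $(b,Z)$, and is therefore orthogonal to the first two. By Lemma 3.2, its variance is at most
$$\frac{s^2L}{1-q}\,\mathbb E\big(c+a(Z_0)_+\big)^2\sim\frac1L.$$
Expanding its fourth power conditionally on $Z$ shows that its fourth moment is $O(s^4L^2)$.

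The total second moment is thus at most $(1+o(1))(q^2a^2+2n/L^2+1/L)$, and the third absolute moment is $O(v^{3/2})$. Lemma 3.4(i) applies.

**The attack.** Take $g_i=ae_1$ and $g=ae_2$. With $Y=X/\lambda$, put
$$W=\Big(1-\frac{Y_1}{aL}\Big)+qa\,Y_2+s\sum_{j\ge3}(1-Y_j^2).$$
The three summands are independent under both datasets and centered under $D$. Their means under $D'$ are
$$\frac1{K+1},\qquad\frac{q^2a^2}\lambda,\qquad s(n-2)(1-\lambda^{-2}).$$
Under either dataset, their variances are $1+o(1)$ times
$$\frac{1+a^2L(1-q)}{a^2L^2},\qquad q^2a^2,\qquad2(n-2)s^2 .$$
Both triples sum to $(1+o(1))v$. Standard binomial and Gaussian moment bounds give $\|W\|_3=O(\sqrt v)$. Lemma 3.4(ii) completes the proof. ∎
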